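\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{PP}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Power Law for the Iteration Complexity of\\ ADMM LP Decoding of Regular LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) is the standard way to run the linear programming (LP) decoder on long LDPC codes. Simulations suggest that it needs a constant multiple of the iterations of belief propagation and has no error floor. We show that neither observation persists at very high reliability. We treat the unmodified decoder, with fixed penalty and over-relaxation parameters, on $(d_v,d_c)$-regular codes with $3\le d_v<d_c$. Let $\alpha=\log(d_v-1)/\log(d_c-1)$.

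On every such code, a single wrong sample of magnitude $M$ defeats the decoder for $\Omega(M^{1/\alpha})$ iterations. Conversely, if the girth is at least a suitable constant times $\log M$, then $O(M^{1/\alpha})$ iterations correct all noise of Euclidean norm $M$, where min-sum needs $O(\log M)$. On codes of large girth, the high-SNR error exponent of $T$ iterations on the Gaussian channel is therefore $\Theta(T^{2\alpha})$. The key technical results are an $O(1/T)$ rate for the last iterate when the LP has a margin, and a sharp norm inequality for approximate pseudocodewords.

At fixed SNR we prove a lower bound: $\Omega((\log N)^{1/(2\alpha)})$ iterations are needed before the estimate and its replicas all round correctly with high probability. For even $d_c$, a small penalty and large girth, we also show that $w$ bit flips can require $\Omega(w^{(1-\alpha)/(1+\alpha)})$ iterations.
\end{abstract}

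\section{Introduction}

The LP decoder of Feldman, Wainwright and Karger~\cite{FWK} brought the guarantees of convex optimization to low-density parity-check (LDPC) codes. It certifies its successes, corrects a constant fraction of errors on expanders~\cite{FMSSW}, and has a positive threshold on codes of large girth~\cite{ADS}. It became practical when Barman, Liu, Draper and Recht~\cite{BLDR} solved the LP by ADMM, using a fast projection onto the parity polytope. Their message-passing algorithm has since been extended~\cite{LD} and built in hardware~\cite{WMDG}.

The guarantees, however, concern the optimum of the LP, while a receiver stops after some number $T$ of iterations. The analysis in~\cite{BLDR} bounds the error in the objective by $O(N/T)$ at block length $N$, which does not say when the codeword is recovered. The rest of the evidence there is experimental. The iteration count was a roughly constant multiple of that of belief propagation (BP), raising the iteration limit beyond $300$ had little effect, and no error floor appeared down to a word-error-rate (WER) of $10^{-10}$. The authors ask what happens below that level. This matters because the applications they have in mind, storage and optical transport, operate there.

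In this paper we determine how reliability grows with $T$. Min-sum decoding has a high-SNR error exponent that grows exponentially in the number of iterations, as long as the girth permits~\cite{Wiberg}. We prove that for ADMM on regular codes of large girth it grows exactly as
\[
T^{2\alpha},\qquad \alpha=\frac{\log(d_v-1)}{\log(d_c-1)},
\]
and that no regular code of the same degrees does better. This is $T^{0.86}$ and $T^{0.56}$ for the degrees $(3,6)$ and $(3,13)$ simulated in~\cite{BLDR}. The power tends to zero at high rates with $d_v$ fixed. Up to a constant factor, the worst noise is a single outlier, which the LP itself corrects.

We also give a lower bound at fixed SNR, and we show that bounded channel outputs improve the power but can still require polynomially many iterations. All these results are asymptotic. They do not locate the floor of any particular code in~\cite{BLDR}.

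Efficient LP decoding has been analyzed before. Burshtein~\cite{Burshtein} obtains linear complexity with a different, approximate solver. For ADMM itself, general theory gives an $O(1/T)$ rate for the averaged iterate~\cite{HY}, and local linear convergence at a rate that depends on the instance~\cite{Boley}. The last iterate admits no general $O(1/T)$ bound~\cite{DY1,CSYZZ}, although smoothness or strong convexity improves matters~\cite{DY2}. The decoding LP has neither property. We know of no earlier determination of the number of iterations that ADMM needs in order to decode.

Our lower bounds start from the canonical completion of Koetter and Vontobel~\cite{KV}, which shows that regular codes have sublinear Gaussian pseudoweight. Related tree constructions give large entries in dual witnesses~\cite{BGU} and nearly sparse kernel vectors of sparse matrices~\cite{GMM}. Feldman, Koetter and Vontobel~\cite{FKV} showed that clipping the channel outputs helps the exact LP decoder. These results are static. What is new here is their connection to the dynamics of the solver, together with the matching converse.

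Section~\ref{sec:bg} fixes notation. In Section~\ref{sec:admm} we state the results and prove the last-iterate bound. Section~\ref{sec:geom} develops the geometry of approximate pseudocodewords. We treat the Gaussian channel in Section~\ref{sec:awgn} and the binary symmetric channel in Section~\ref{sec:bsc}, and close in Section~\ref{sec:concl}.

\section{Background}\label{sec:bg}

Every code in this paper is a binary code of length $N$ with a $(d_v,d_c)$-regular Tanner graph, where $3\le d_v<d_c$. We write
\[
a=d_v-1,\qquad b=d_c-1,\qquad a=b^{\alpha}.
\]
Distances are measured in the Tanner graph. The matrix $P$ copies each coordinate of $x\in\mathbb R^N$ onto the edges at that variable. The parity polytope $\PP_{d_c}$ is the convex hull of the even-weight binary vectors of length $d_c$. It consists of the $z\in[0,1]^{d_c}$ that satisfy~\cite{FWK}
\begin{equation}\label{eq:facets}
\sum_{i\in S}z_i-\sum_{i\notin S}z_i\le |S|-1\qquad\text{for all $S$ of odd size}.
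\end{equation}
Let $\Z$ be the product of these polytopes over the checks. The LP decoder minimizes $\gamma^Tx$ subject to $Px\in\Z$.

When the codeword $c$ is sent, we write the costs as $\gamma_i=(-1)^{c_i}(1+n_i)$ and call $n$ the noise. On the additive white Gaussian noise (AWGN) channel the $n_i$ are independent $\mathcal N(0,\sigma^2)$ variables. On the binary symmetric channel (BSC), $n_i\in\{0,-2\}$. Because of this normalization, our penalty $\mu$ equals the penalty of~\cite{BLDR} divided by the log-likelihood ratio of a noiseless symbol.

We fix $\mu>0$ and an over-relaxation parameter $\rho\in[1,2)$. Unless stated otherwise, $C$ denotes a sufficiently large constant that depends only on $d_v,d_c,\mu,\rho$, and $\lesssim$ and $\asymp$ hide such constants. An unmarked norm is Euclidean.

\section{The ADMM decoder and its iteration complexity}\label{sec:admm}

We recall the algorithm in Section~\ref{sec:steps} and state the results in Section~\ref{sec:results}. The remaining two subsections develop the facts about the dynamics that we need.

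\subsection{Update steps}\label{sec:steps}

The state $v_t$ has one entry per edge. Starting from $v_1=0$, iteration $t$ computes
\begin{equation}\label{eq:admm}
\begin{gathered}
z_t=\Pi_{\Z}(v_t),\qquad u_t=v_t-z_t,\qquad
x_t=\Pi_{[0,1]^N}\Big(\frac{P^T(z_t-u_t)-\gamma/\mu}{d_v}\Big),\\
y_t=Px_t,\qquad r_t=y_t-z_t,\qquad v_{t+1}=v_t+\rho\, r_t,
\end{gathered}
\end{equation}
where $\Pi$ is Euclidean projection. Here $x_t$ is the estimate, $z_t$ holds the replicas, $\mu u_t$ holds the multipliers, and $r_t$ is the residual. For $\rho=1$ this is Algorithm~1 of~\cite{BLDR} without its termination test. For $\rho>1$ it is the over-relaxed form used in the simulations there.

The vectors $z,u,x,r$ are Lipschitz functions of $(v,\gamma)$, and $v\mapsto u$ is nonexpansive. The entries of $r_t$ lie in $[-1,1]$, so those of $v_t$ change by at most $2$ per iteration.

\subsection{Main results}\label{sec:results}

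The first theorem makes no assumption on the graph beyond regularity.

\begin{theorem}\label{thm:lower}
For every code, codeword $c$, bit $o$ and $T\ge1$ the following holds. If the noise vanishes outside $o$ and $n_o\le -CT^{\alpha}$, then $\|x_t-c\|_\infty>1/2$ for all $t\le T$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $M\ge2$, let the girth be at least $C\log M$, and let $\|n\|\le M$. Then $c$ is the unique LP optimum, and
\[
\|x_t-c\|\le C\,M^{1/\alpha}/t\qquad\text{for all }t\ge C.
\]
If also $\|n\|_\infty\le2$, then for every $\eps>0$ the power $1/\alpha$ may be replaced by $2/(1+\alpha)+\eps$, with all three constants now depending on $\eps$.
\end{theorem}

\begin{corollary}\label{cor:slope}
Let $T\ge C$ and let the girth be at least $C\log T$. On the AWGN channel, the decoder that rounds $x_T$ satisfies
\[
C^{-1}T^{2\alpha}\le\liminf_{\sigma\to0}\sigma^2\ln\frac1{\mathrm{WER}}
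\le\limsup_{\sigma\to0}\sigma^2\ln\frac1{\mathrm{WER}}\le C\,T^{2\alpha}.
\]
The last inequality holds for every girth, and for every rule that outputs the rounding of one of $x_1,\dots,x_T$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:upper}, an error requires $\|n\|\gtrsim T^\alpha$. By Theorem~\ref{thm:lower} and continuity, all $T$ iterates round incorrectly on an open set containing a noise vector of norm $CT^\alpha$. Gaussian tail estimates give both bounds.
\end{proof}

For comparison, an error of min-sum after $t$ cycle-free iterations requires a set of at least $a^t$ bits with $\sum(1+n_i)\le0$~\cite{Wiberg}. This forces $\|n\|^2\ge a^t$. Under the hypotheses of Theorem~\ref{thm:upper}, min-sum thus needs only $O(\log M)$ iterations.

The next result holds at any fixed noise level $\sigma\le 1$. Call iteration $t$ \emph{settled} if $\|x_t-c\|_\infty\le1/2$ and $\|z_t-Pc\|_\infty\le1/2$.

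\begin{theorem}\label{thm:snr}
For every code, codeword, $T\ge1$ and $0<\sigma\le1$, on the AWGN channel,
\[
\Pr[\text{iteration $T$ is not settled}]\ge C^{-1}\min\big\{1,\;N\exp(-CT^{2\alpha}/\sigma^2)\big\}.
\]
\end{theorem}

Settling with high probability therefore takes $T\gtrsim(\sigma^2\log N)^{1/(2\alpha)}$ iterations. The power is $1.16$ for $(3,6)$-regular codes and $1.79$ for $(3,13)$-regular codes. Below its threshold, on codes of logarithmic girth, BP needs $O(\log\log N)$ iterations~\cite{LTZC}.

Finally, polynomial slowness occurs even when all costs have the same magnitude.

\begin{theorem}\label{thm:bsc}
Let $d_c$ be even. There are $\mu_0,\kappa>0$, depending only on $d_v,d_c,\rho$, such that the following holds for $\mu\le\mu_0$. Let $L\ge1$, and suppose that the ball of radius $2L+2$ around a bit $o$ is a tree. Send the zero codeword and flip the $w\asymp(ab)^L$ bits within distance $2L$ of $o$. Then $(x_t)_o=1$ for all $t\le\kappa\,\mu^{-1}w^{(1-\alpha)/(1+\alpha)}$.
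\end{theorem}

If the penalty is fixed in log-likelihood units, as in~\cite{BLDR}, then $\mu\le\mu_0$ holds at all small crossover probabilities. For $(3,6)$-regular codes of large girth and fixed $\mu\le\mu_0$, Theorems~\ref{thm:upper} and~\ref{thm:bsc} place the worst-case cost of $w$ flips between $\Omega(w^{0.39})$ and $O(w^{0.70})$ iterations. With logarithmic girth, some patterns that the LP corrects therefore take $N^{\Omega(1)}$ iterations.

\subsection{Basic inequalities}

Reflect $x$, $z$ and $v$ about $1/2$ on the support of $c$, and negate $u$ and $\gamma$ there. This preserves $\Z$ and the updates~\eqref{eq:admm}. From now on we work in these coordinates. The correct answer is $0$, the costs are $\gamma=\mathbf 1+n$, and $v_1=Pc$.

Put $f(x)=\gamma^Tx/\mu$, and define the \emph{reduced costs} $g_t=\gamma/\mu+P^T(u_t+r_t)$. A \emph{test pair} is a point $(x',z')\in[0,1]^N\times\Z$. We write $y'=Px'$ and $r'=y'-z'$. The two projections in~\eqref{eq:admm} are characterized by
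\begin{equation}\label{eq:opt}
\ip{u_t}{z'-z_t}\le0,\qquad \ip{g_t}{x'-x_t}\ge0\qquad\text{for all test pairs}.
\end{equation}
The following estimates are variants of standard ones~\cite{EB,DY1}. It will be important that $r'$ need not vanish.

\begin{lemma}\label{lem:basic}
For every test pair and every vector $u^\circ$,
\begin{align}
f(x')-f(x_t)&\ge\ip{u_t}{r_t-r'}+\ip{r_t}{y_t-y'},\label{eq:B}\\
\|v_{t+1}-y'-u^\circ\|^2&\le\|v_t-y'-u^\circ\|^2-\rho(2-\rho)\|r_t\|^2\notag\\
&\qquad+2\rho\big[f(x')-f(x_t)-\ip{u^\circ}{r_t}+\ip{u_t}{r'}\big].\label{eq:E}
\end{align}
If $\Delta$ denotes the difference between two runs, with arbitrary initial states and costs, then
\begin{equation}\label{eq:C}
\|\Delta v_{t+1}\|^2\le\|\Delta v_t\|^2-\rho(2-\rho)\|\Delta r_t\|^2-\frac{2\rho}{\mu}\ip{\Delta\gamma}{\Delta x_t}.
\end{equation}
In particular, $\|r_t\|$ is nonincreasing and $\sum_{t\ge T}\|r_{t+1}-r_t\|^2\lesssim\|r_T\|^2$.
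\end{lemma}

\begin{proof}
Subtracting the two inequalities in~\eqref{eq:opt} gives~\eqref{eq:B}. For~\eqref{eq:E}, expand the square, use
\[
\ip{r_t}{v_t-y'}=\ip{u_t}{r_t}+\ip{r_t}{y_t-y'}-\|r_t\|^2,
\]
and apply~\eqref{eq:B}.

Testing each of two runs against the other gives $\ip{\Delta u}{\Delta z}\ge0$ and $\ip{\Delta g}{\Delta x}\le0$. Subtracting, we get $\ip{\Delta r}{\Delta v}\le-\|\Delta r\|^2-\ip{\Delta\gamma}{\Delta x}/\mu$, which yields~\eqref{eq:C}. The last claim is~\eqref{eq:C} applied to a run and its shift by one iteration.
\end{proof}

The initial state may be at distance of order $\sqrt N$ from the solution. This distance disappears within a bounded number of iterations.

\begin{lemma}\label{lem:start}
There are a time $t_0\lesssim1$ and a vector $\bar v$, with $\|\bar v\|_\infty\lesssim1$ and $\Pi_\Z(\bar v)=0$, such that
\begin{equation}\label{eq:slack}
\mathbf 1^Tx'+\mu\ip{\bar v}{r'}\ge(2-\rho)\|x'\|_1\qquad\text{for all test pairs},
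\end{equation}
and $\|v_{t_0}-\bar v\|\lesssim\|n\|$. If $n$ is supported on one bit, then $\|v_{t_0}-\bar v\|+\|r_{t_0}\|\lesssim1$.
\end{lemma}

\begin{proof}
Let $\eta=1/(\mu d_v)$ and first take $n=0$. If $v_t=sPc$ with $0<s\le1$, then $z_t=v_t$ and $x_t=(s-\eta)_+c$. Thus $s$ decreases by $\rho\min(s,\eta)$. At some time $t_0\le2+1/\eta$ it lands in $[-(\rho-1)\eta,0]$. Then $z_t=0$ and $x_t=0$, so the state $\bar v$ reached at that time is a fixed point. Since $\bar v\le0$ and $\mu P^T\bar v\ge-(\rho-1)\mathbf 1$, we have~\eqref{eq:slack}.

The bound for general $n$ follows from Lipschitz continuity over $t_0$ steps. If $n$ is supported on one bit, then up to time $t_0$ the noisy and noiseless runs differ on boundedly many edges, and all entries of $v$ and $r$ are bounded.
\end{proof}

\subsection{Convergence of the last iterate}

We now show that a margin in the Lagrangian gives the last iterate the rate usually reserved for averages, with no dependence on the dimension. The function $F_t$ in the proof is related to the Douglas--Rachford envelope~\cite{PSB}, but here it need not be monotone.

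\begin{proposition}\label{prop:last}
Suppose that $\|v_{t_0}-u^\circ\|\le R$, and that for some $\delta>0$ every test pair satisfies $f(x')+\ip{u^\circ}{r'}\ge\delta\|x'\|_1$. Then for $t>t_0$, with constants that also depend on $\delta$,
\[
\|r_t\|\lesssim\frac{R}{t-t_0},\qquad \|x_t\|_1\lesssim\frac{R^2}{t-t_0}.
\]
\end{proposition}

\begin{proof}
Apply~\eqref{eq:E} with the test pair $(0,0)$. It gives $\|v_t-u^\circ\|\le R$ for $t\ge t_0$, and $\sum_{t\ge t_0}(\|x_t\|_1+\|r_t\|^2)\lesssim R^2$. Since $\|y_t\|^2\le d_v\|x_t\|_1$, it follows that
\begin{equation}\label{eq:sq}
\sum_{t\ge t_0}\big(\|y_t\|^2+\|z_t\|^2\big)\lesssim R^2,\qquad \|u_t-u^\circ\|\lesssim R.
\end{equation}

Define $F_t=-f(x_t)-\ip{r_t}{v_t+y_t}$. By~\eqref{eq:sq}, $F_t\to0$. Since $-f(x_t)\le\ip{u^\circ}{r_t}$, we also have $F_t\le CR\|r_t\|$. Apply~\eqref{eq:B} with the test pair $(x_{t+1},z_{t+1})$ to obtain
\begin{align*}
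F_t-F_{t+1}&\ge-\ip{u_t}{r_{t+1}}-\ip{r_t}{y_{t+1}+z_t}+\ip{r_{t+1}}{v_{t+1}+y_{t+1}}\\
&=\rho\ip{r_{t+1}}{r_t}+\ip{r_{t+1}-r_t}{y_{t+1}+z_t}.
\end{align*}
Sum over $t\ge T$, where $T\ge t_0$. By Cauchy--Schwarz, \eqref{eq:sq} and Lemma~\ref{lem:basic}, the last terms total at most $CR\|r_T\|$ in absolute value. Moreover, $2\ip{r_{t+1}}{r_t}\ge\|r_t\|^2-\|r_{t+1}-r_t\|^2$ and $\|r_T\|\lesssim R$. Therefore
\[
S_T:=\sum_{t\ge T}\|r_t\|^2\le B\|r_T\|\qquad\text{for some }B\lesssim R.
\]
This says that $S_{T+1}\le S_T-S_T^2/B^2$, whence $S_{t_0+k}\le B^2/k$. As $\|r_t\|$ is nonincreasing, $k\|r_{t_0+2k}\|^2\le B^2/k$. This proves the first bound.

Finally, \eqref{eq:B} with the test pair $(0,0)$ gives
\[
\delta\|x_t\|_1\le f(x_t)+\ip{u^\circ}{r_t}\le\ip{u^\circ-u_t-y_t}{r_t}\lesssim R\|r_t\|.\qedhere
\]
\end{proof}

\section{The geometry of approximate pseudocodewords}\label{sec:geom}

We begin with an informal account of where $\alpha$ comes from. In Section~\ref{sec:trunc} we construct the test pairs behind the lower bounds, and in Section~\ref{sec:conv} we show that they are extremal.

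\subsection{Introduction to the geometry}

Suppose that one bit is held at $1$ by a wrong sample of magnitude $M$. Its checks are satisfied if their other bits take the value $1/b$, the next checks if their other bits take the value $1/b^2$, and so on. The bits at distance $2l$ then cost about $a^l$ in total. The sample is outweighed only at the depth $L$ where $a^L\asymp M$.

To correct the bit, the decoder must build up multipliers of order one at that depth. But the multipliers move by the residual, and at that depth the residual is only about $b^{-L}$. The process takes $b^L\asymp M^{1/\alpha}$ iterations.

\subsection{Truncated completions}\label{sec:trunc}

Fix a bit $o$ and an integer $L\ge0$. The canonical completion~\cite{KV} is $\tilde\omega_i=b^{-\mathrm{dist}(i,o)/2}$, with value $0$ outside the component of $o$. Let $\omega$ agree with $\tilde\omega$ within distance $2L$ of $o$ and vanish elsewhere. Let $\zeta$ agree with $P\tilde\omega$ on the checks within distance $2L+1$ and vanish elsewhere. Put $e=P\omega-\zeta$.

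\begin{lemma}\label{lem:comp}
For every code, $(\omega,\zeta)$ is a test pair with $\omega_o=1$, and
\[
\|\omega\|\lesssim1,\qquad \|\omega\|_1+\|e\|_1\lesssim a^L,\qquad \|e\|^2\lesssim(a/b)^L.
\]
Each fixed entry of $\omega$ or $|e|$, summed over all choices of $o$, is at most $Ca^L$.
\end{lemma}

\begin{proof}
In any check, the entries of $\tilde\omega$ belong to $\{s,s/b\}$ for some $s$, so each is at most the sum of the other $b$. At most one entry exceeds $1/3$, so~\eqref{eq:facets} also holds for $|S|\ge3$. Hence $\zeta\in\Z$.

The nonzero entries of $e$ equal $-b^{-L-1}$ and lie on edges of variables at distance $2L+2$ from $o$. All the bounds follow because at most $C(ab)^l$ variables lie at distance $2l$ from a given one.
\end{proof}

\begin{lemma}\label{lem:cert}
Suppose that $\|x_t\|_\infty<1$ and $\|z_t\|_\infty<2/3$. Then $\|u_t\|_1\lesssim N+\|\gamma\|_1$, and for all $o$ and $L$,
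\[
-\gamma^T\omega\le\mu\ip{u_t}{e}+Ca^L.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:opt}, $g_t\ge0$. Only homogeneous constraints of $\Z$ can be tight at $z_t$, so a slightly larger multiple of $z_t$ lies in $\Z$. Thus~\eqref{eq:opt} gives $\ip{u_t}{z'}\le\ip{u_t}{z_t}\le0$ for all $z'\in\Z$. The displayed bound now follows from
\[
0\le\ip{g_t}{\omega}=\gamma^T\omega/\mu+\ip{u_t}{\zeta}+\ip{u_t}{e}+\ip{r_t}{P\omega}.
\]

Taking $z'$ of weight two shows that any two entries of $u_t$ in one check have a nonpositive sum. The positive and negative parts of $u_t$ therefore satisfy $\|u_t^-\|_1\ge b\|u_t^+\|_1$. Summing the entries of $g_t\ge0$ gives $\|u_t^-\|_1-\|u_t^+\|_1\le\|\gamma\|_1/\mu+d_vN$. Together these bound $\|u_t\|_1$.
\end{proof}

\subsection{A converse inequality}\label{sec:conv}

Write $x_{(m)}$ for the $m$th largest entry of $x$. The next proof uses the ball-growing method of Awerbuch~\cite{Awerbuch} to reduce to a forest.

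\begin{lemma}\label{lem:order}
Let $K\ge1$ and $l\ge0$ be integers, and let the girth exceed $8K(l+1)$. For every test pair $(x,z)$ with residual $r=Px-z$, and every $m$,
\[
x_{(m)}\le m^{1/K-1}a^{-l}\|x\|_1+C\,m^{(1/K-1)/2}(b/a)^{l/2}\|r\|.
\]
\end{lemma}

\begin{proof}
Let $S$ index the $m$ largest entries, and put $D=4l+2$. Pick $i\in S$, and write $B(i,\cdot)$ for balls around it. For some $0\le k<K$,
\[
|S\cap B(i,(k+1)D)|\le m^{1/K}|S\cap B(i,kD)|.
\]
Keep the points of $S$ in the smaller ball, delete from $S$ all points in the larger ball, and repeat. The kept set $S_0$ has size $m'\ge m^{1-1/K}$. Points kept in different rounds are more than $D$ apart, and balls of radius $KD$ are trees. Hence the vertices within distance $2l$ of $S_0$ induce a forest. Root each of its components at a variable.

Given $S_j$ with $j<l$, choose $a$ child checks of each variable in $S_j$, and let $S_{j+1}$ consist of their children. Parents are unique, so $|S_j|=m'(ab)^j$. Sum the inequalities~\eqref{eq:facets} for singletons over the chosen checks, and use Cauchy--Schwarz:
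\[
a\sum_{i\in S_j}x_i\le\sum_{i\in S_{j+1}}x_i+\sqrt{d_c\,a\,|S_j|}\;\|r\|.
\]
Iterating gives $m'x_{(m)}\le a^{-l}\|x\|_1+C\sqrt{m'}\,(b/a)^{l/2}\|r\|$. Divide by $m'$.
\end{proof}

\begin{proposition}\label{prop:spread}
If the girth is at least $C(L+1)$, then every test pair satisfies
\begin{equation}\label{eq:spread}
\|x\|\lesssim a^{-L}\|x\|_1+(b/a)^{L/2}\|Px-z\|.
\end{equation}
\end{proposition}

\begin{proof}
Let $\nu=\frac18\log_a(b/a)$, and fix $K$ with $1/K<\min(1/4,\nu)$. Given $m$, put $l=L-\lfloor\frac14\log_am\rfloor$. If $l\ge0$, Lemma~\ref{lem:order} gives
\[
x_{(m)}\lesssim m^{1/K-3/4}a^{-L}\|x\|_1+m^{1/(2K)-1/2-\nu}(b/a)^{L/2}\|Px-z\|.
\]
If $l<0$, then $m>a^{4L}$, and the same bound follows from $x_{(m)}\le\|x\|_1/m$. Both powers of $m$ are square summable.
\end{proof}

By Lemma~\ref{lem:comp}, the truncated completion attains~\eqref{eq:spread} up to a constant.

\section{The Gaussian channel}\label{sec:awgn}

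In this section we combine the dynamics with the geometry to prove Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:snr}, in that order.

\subsection{A single wrong sample}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\gamma_o=-M$ and $\gamma_i=1$ for $i\ne o$. No constant below depends on $M$.

We first show that the state moves at a sublinear rate. Apply~\eqref{eq:E} with the test pair $(\omega,\zeta)$ and $u^\circ=\bar v$. We have $\mu f(\omega)\le-M+Ca^L$, while~\eqref{eq:slack} gives $\mu f(x_t)+\mu\ip{\bar v}{r_t}\ge-M-1$. Since $\|u_t-\bar v\|\le\|v_t-\bar v\|$, Lemma~\ref{lem:comp} gives
\begin{equation}\label{eq:ue}
\ip{u_t}{e}\lesssim a^L+(a/b)^{L/2}\|v_t-\bar v\|.
\end{equation}
Let $D_s=\max_{0\le k\le s}\|v_{t_0+k}-\bar v\|$ for $s\ge1$. Summing~\eqref{eq:E}, and using Lemma~\ref{lem:start} and $\|\omega\|\lesssim1$, we get
\[
D_s^2\lesssim s\,a^L+s\,(a/b)^{L/2}D_s.
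\]
The choice $L=\lceil\log_bs\rceil$ yields
\begin{equation}\label{eq:D}
D_s\lesssim s^{(1+\alpha)/2}.
\end{equation}

Next we show that $\|r_t\|<1/6$ for all $t\ge t_1$, where $t_1$ is a constant. By Lemmas~\ref{lem:basic} and~\ref{lem:start}, $\sum_{t\ge t_0}\|r_{t+1}-r_t\|^2\lesssim1$. Among the first $s^2$ consecutive windows of length $s$ after $t_0$, some window $[t,t+s]$ contributes at most $C/s^2$ to this sum. Throughout that window the residual is within $Cs^{-1/2}$ of $r_t$. On the other hand, \eqref{eq:C} and~\eqref{eq:D} give
\[
\|v_{t+s}-v_t\|\le\|v_{t_0+s}-v_{t_0}\|\lesssim s^{(1+\alpha)/2}.
\]
Thus $\|r_t\|\lesssim s^{(\alpha-1)/2}+s^{-1/2}$. Since $\alpha<1$, a large constant $s$ makes this less than $1/6$. By monotonicity we may take $t_1=t_0+s^3$.

For $t\le t_1$ the entries of $v_t$ are bounded, so $(x_t)_o=1$ once $M\ge C$. Suppose that $\|x_t\|_\infty\le1/2$ at some $t$ with $t_1<t\le T$. Then $\|z_t\|_\infty<2/3$. Lemma~\ref{lem:cert}, \eqref{eq:ue} and~\eqref{eq:D}, with $L=\lceil\log_bt\rceil$, give
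\[
M\lesssim a^L+(a/b)^{L/2}\,t^{(1+\alpha)/2}\lesssim T^\alpha.
\]
This is impossible when the constant in the theorem is large enough.
\end{proof}

\subsection{The matching upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\beta=(2-\rho)/2$. We look for $R\ge M$ such that every test pair satisfies
\begin{equation}\label{eq:R}
-n^Tx\le\beta\|x\|_1+R\,\|Px-z\|.
\end{equation}
Take $a^L$ to be a large constant multiple of $M$ in Proposition~\ref{prop:spread}. Since $-n^Tx\le M\|x\|$, we obtain~\eqref{eq:R} with $R\asymp M(b/a)^{L/2}$. That is, $R^2\asymp M^{(1+\alpha)/\alpha}$.

If $\|n\|_\infty\le2$ we can do better. At most $w=\lceil4M^2/\beta^2\rceil$ entries of $n$ exceed $\beta/2$ in magnitude, so
\[
-n^Tx\le\frac\beta2\|x\|_1+2\sum_{m\le w}x_{(m)}.
\]
By Lemma~\ref{lem:order}, the sum is at most $CKw^{1/K}a^{-l}\|x\|_1+Cw^{(1+1/K)/2}(b/a)^{l/2}\|Px-z\|$. Take $a^l$ to be a large constant multiple of $Kw^{1/K}$. For $K$ large in terms of $\eps$, this gives~\eqref{eq:R} with $R=C_\eps M^{1+\eps/2}$.

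In either case, apply the minimax theorem to $n^Tx+\beta\mathbf 1^Tx+\ip{\lambda}{Px-z}$, over test pairs and the ball $\|\lambda\|\le R$. By~\eqref{eq:R}, some $\lambda$ in the ball makes this expression nonnegative for all test pairs. Adding~\eqref{eq:slack}, we find that $u^\circ=\bar v+\lambda/\mu$ satisfies
\[
f(x)+\ip{u^\circ}{Px-z}\ge(\beta/\mu)\|x\|_1.
\]
In particular, the LP has the unique optimum $0$. By Lemma~\ref{lem:start}, $\|v_{t_0}-u^\circ\|\lesssim R$. Propositions~\ref{prop:last} and~\ref{prop:spread}, with $(ab)^L\asymp R^2$, now give for $t\ge2t_0$
\[
\|x_t\|\lesssim\frac{a^{-L}R^2+(b/a)^{L/2}R}{t}\asymp\frac{b^L}{t}\asymp\frac{R^{2/(1+\alpha)}}{t}.
\]
Substituting the two values of $R$ proves both claims. Every depth used was $O(\log M)$, so the assumed girth suffices.
\end{proof}

\subsection{Fixed signal-to-noise ratio}

The noise now has energy proportional to $N$. We isolate the effect of one sample by comparing two runs.

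\begin{proof}[Proof of Theorem~\ref{thm:snr}]
Let $\mathcal F$ be the event that iteration $T$ is not settled. We may assume that $\Pr[\mathcal F]\le1/4$. Let $\mathcal G$ be the event that iteration $T$ is settled and $\|\gamma\|_1\le8N$. By Markov's inequality, $\Pr[\mathcal G]\ge1/2$.

Put $L=\lceil\log_bT\rceil$ and fix $\gamma\in\mathcal G$. Lemma~\ref{lem:cert} gives $\|u_T\|_1\lesssim N$. By the last part of Lemma~\ref{lem:comp}, at least half of the bits $o$ satisfy
\[
\ip{|\gamma|}{\omega}+\ip{|u_T|}{|e|}\lesssim a^L.
\]
Call these bits good. A good bit has $|\gamma_o|\lesssim a^L$.

Let $M=Ka^L$ with $K\ge1$, and replace the cost of a good bit by any value in $I=[-2M,-M]$. Since $|\Delta x_t|\le1$ entrywise, \eqref{eq:C} gives $\|\Delta u_T\|^2\le\|\Delta v_T\|^2\lesssim MT$. If iteration $T$ of the new run were settled, Lemma~\ref{lem:cert} would give
\[
M\lesssim a^L+\sqrt{MT(a/b)^L}\le a^L+\sqrt{Ma^L}.
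\]
This fails for a large constant $K$, which we now fix. The modified costs therefore lie in $\mathcal F$.

Let $q=\Pr[\gamma_o\in I]$, so that $q\gtrsim\exp(-CT^{2\alpha}/\sigma^2)$, and let $J$ count the costs that lie in $I$. Conditioning on $\gamma_o\in I$ is the same as resampling that coordinate within $I$. Hence
\[
\mathbb E[J\,\mathbf 1_{\mathcal F}]=q\sum_o\Pr[\mathcal F\mid\gamma_o\in I]\ge q\sum_o\Pr[\mathcal G,\ o\text{ is good}]\ge qN/4.
\]
Since $\mathbb E J^2\le qN(1+qN)$, Cauchy--Schwarz gives $\Pr[\mathcal F]\ge qN/(16(1+qN))$.
\end{proof}

\section{The binary symmetric channel}\label{sec:bsc}

In this section we prove Theorem~\ref{thm:bsc}. The decoder corrects the ball of errors from the outside in, and each layer takes about $b/a$ times as long as the one before. The difficulty is to rule out an overshoot of the multipliers that would clear the remaining layers quickly. In Section~\ref{sec:traj} we exhibit an exact trajectory for each layer. In Section~\ref{sec:track} we show that the decoder returns close to that trajectory before it moves on.

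\subsection{A family of exact trajectories}\label{sec:traj}

Constants in this section depend only on $d_v,d_c,\rho$. Put $h=1/\mu$. Variable layer $l$ and check layer $l$ consist of the nodes at distance $2l$ and $2l+1$ from $o$. Let $N_l$ be the size of variable layer $l$. For $1\le l\le L$, check layer $l$ has $aN_l$ checks and $N_{l+1}=abN_l$.

We study the \emph{frozen} run, in which $x_i$ is forced to be $0$ outside layers $0,\dots,L$. At the end we verify that it is the true run. Both~\eqref{eq:opt} and Lemma~\ref{lem:basic} remain valid with this smaller box. The state vanishes outside check layers $0,\dots,L$. By symmetry, an edge vector is described in each check layer by a pair $(p,q)$, where $p$ is the value on the edge toward $o$ and $q$ is the value on the other $b$ edges.

Two features of the parity polytope matter. Since $d_c$ is even, $(1,1)$ is a vertex. Also, the points $(p,p/b)$ with $0\le p\le1$ lie on the facet with outer normal $(1,-1)$, and in its relative interior when $0<p<1$. We call this the \emph{lower facet}.

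Fix $1\le k\le L$ and a real parameter $\phi$. For $k\le l\le L$ define
\[
\eps_k=\Big(d_c\sum_{j=0}^{L-k}(b/a)^j\Big)^{-1},\qquad
\eps_l=a^{k-l}\eps_k,\qquad
\xi_l=d_c\sum_{j=l}^{L}b^{j-l}\eps_j,
\]
\[
\psi_k=\phi+\eps_k,\qquad \psi_l=(h+\psi_{l-1})/a\quad(l>k).
\]
Put $\xi_l=1$ for $l<k$ and $\xi_{L+1}=0$. The dependence of these numbers on $k$ is suppressed. We have $\xi_k=1$, and for $k\le l\le L$,
\[
\xi_l-b\,\xi_{l+1}=d_c\,\eps_l,\qquad C^{-1}b^{k-l}\le\xi_l\le b^{k-l}.
\]
Define $V_k(\phi)=z^\circ+u^\circ$ as follows. In check layers $l<k$, let $z^\circ=(1,1)$ and $u^\circ=r^\circ=0$. In check layers $k\le l\le L$, let
\[
z^\circ=(\xi_l-\eps_l,\ \xi_{l+1}+\eps_l),\qquad u^\circ=(\psi_l-\eps_l)(1,-1),\qquad r^\circ=\eps_l(1,-1).
\]
Call $\phi$ \emph{admissible} if $0\le\phi\le h/a-\eps_k$.

\begin{lemma}\label{lem:traj}
If $\phi$ is admissible, then a frozen iteration from $V_k(\phi)$ has estimate $\xi$, replicas $z^\circ$ and residual $r^\circ$. It leads to $V_k(\phi+\rho\eps_k)$.
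\end{lemma}

\begin{proof}
In layers $l\ge k$ the point $z^\circ$ lies on the lower facet, and $u^\circ$ is a nonnegative multiple of its normal. So $z^\circ$ is the projection of $V_k(\phi)$. The estimate $\xi$ gives the residual $r^\circ$. Its reduced costs are $-h+a\psi_l-\psi_{l-1}=0$ in layers $k<l\le L$, then $-h+a\psi_k\le0$ in layer $k$, and $-h$ further in. Thus~\eqref{eq:opt} holds. Finally, raising $\phi$ by $\rho\eps_k$ raises each $\psi_l$ by $\rho\eps_l$.
\end{proof}

\subsection{Tracking the trajectories}\label{sec:track}

Given a constant $A\ge1$, say that the run \emph{enters stage $k$} at a time when $\|v-V_k(0)\|\le A\sqrt{N_k}$ and $v=(\rho,\rho)$ in all check layers $l<k$.

\begin{lemma}\label{lem:track}
There are constants $A$ and $h_0$ such that, for $h\ge h_0$, the frozen run enters stages $L,L-1,\dots,1$ in turn, beginning at time $2$. During stage $k$ we have $x_o=1$ and $\|v-V_k(\phi)\|\le A\sqrt{N_k}$ for some admissible $\phi$. In stage $1$ these properties last for at least $h(b/a)^L/C$ iterations.
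\end{lemma}

\begin{proof}
We choose $A$ first, and then $h_0$ much larger than $A^2$. Implied constants do not depend on $A$ or $h$. The first estimate is the indicator of the flipped bits, so $v_2=\rho Px_1$ enters stage $L$ if $A$ is large.

Suppose that the run has entered stage $k$. Compare it with the trajectory of Lemma~\ref{lem:traj} that starts from $V_k(0)$. By~\eqref{eq:C}, while $\phi$ is admissible,
\begin{equation}\label{eq:near}
\|v-V_k(\phi)\|\le A\sqrt{N_k},\qquad \sum_t\|r_t-r^\circ\|^2\lesssim A^2N_k.
\end{equation}
Each of the check layers $k-1,\dots,L$ has $\Omega(N_k)$ checks. By symmetry, the entries of $v,z,u,r$ in these layers are within $O(A)$ of their comparison values.

\emph{Step 1: the inner layers do not move.} A check layer holding $(\rho,\rho)$ has $z=(1,1)$, and it is unchanged as long as its variables equal $1$. The variables in layers $l<k$ have reduced cost at most $-h+O(A)<0$, so they equal $1$. By induction on time, $x_o=1$ and check layers $l\le k-2$ keep the value $(\rho,\rho)$. This uses only the first bound in~\eqref{eq:near}.

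While $\phi\le h/(2a)$, layer $k$ also has negative reduced cost. It then equals $1$, and check layer $k-1$ is unchanged too. This period lasts $\Theta(h/\eps_k)$ iterations, which proves the claim for $k=1$. Assume from now on that $k\ge2$.

\emph{Step 2: the residual approaches $r^\circ$.} Consider the window in which $h/(4a)\le\phi\le h/(2a)$. In every check layer $l\ge k$, the vector $u$ is within $O(A)$ of a multiple of $(1,-1)$ with coefficient at least $h/(4a)$. Since $z$ maximizes $\ip{u}{\cdot}$ over the polytope, it lies on the lower facet. Writing $x^{(l)}$ for the estimate in layer $l$, we obtain
\begin{equation}\label{eq:tight}
x^{(l)}-b\,x^{(l+1)}=r_p^{(l)}-b\,r_q^{(l)}\quad(k\le l\le L),\qquad x^{(k)}=1,\qquad x^{(L+1)}=0.
\end{equation}
Because $N_l\eps_l=b^{l-k}N_k\eps_k$, the inner product
\[
\ip{r}{r^\circ}=\sum_{l=k}^{L}aN_l\eps_l\big(x^{(l)}-b\,x^{(l+1)}\big)
\]
telescopes to $aN_k\eps_k=\|r^\circ\|^2$. Hence $\|r-r^\circ\|^2=\|r\|^2-\|r^\circ\|^2$ is nonincreasing in the window. By~\eqref{eq:near}, throughout the second half of the window,
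\begin{equation}\label{eq:lock}
E^2:=\|r-r^\circ\|^2\lesssim A^2N_k\eps_k/h.
\end{equation}
During that half, the entry $v_p$ of check layer $k$ grows by $h/(8a)-O(A)>0$. So at some time in it $r_p^{(k)}>0$, that is, $z_p^{(k)}<1$. Fix this time.

\emph{Step 3: the state approaches the trajectory.} Let $E_l$ be the norm of $r-r^\circ$ on check layer $l$, and put $X_l=\sqrt{N_l}\,|x^{(l)}-\xi_l|$. By~\eqref{eq:tight},
\[
X_k=0,\qquad X_{l+1}\le\sqrt{a/b}\;X_l+O(E_l).
\]
As $a<b$, this gives $\|x-\xi\|+\|z-z^\circ\|\lesssim E$. By~\eqref{eq:lock} and $\eps_k\lesssim(a/b)^{l-k}$, the error in any entry of layer $l\ge k$ is at most
\[
CE/\sqrt{N_l}\lesssim Ah^{-1/2}\,b^{k-l}.
\]
This is small compared with $\xi_l$ and with $\xi_l-\eps_l\ge\xi_l/2$. Consequently $0<x^{(l)}<1$ for $k<l\le L$, and $0<z_p^{(l)}<1$ for $k\le l\le L$.

The replicas are thus in the relative interior of the lower facet, so $u=\phi_l(1,-1)$ in check layer $l$ for some $\phi_l$. The reduced costs vanish in layers $k<l\le L$, which means that
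\[
-h+a\big(\phi_l+r_p^{(l)}\big)-\phi_{l-1}+r_q^{(l-1)}=0.
\]
The multipliers of every $V_k(\phi')$ satisfy the same recursion with $r^\circ$ in place of $r$. Choose $\phi'$ so that the two agree in layer $L$, and let $Y_l$ be $\sqrt{N_l}$ times their absolute difference in layer $l$. Then
\[
Y_L=0,\qquad Y_{l-1}\le\sqrt{a/b}\;Y_l+O(E_l+E_{l-1}).
\]
So $v-V_k(\phi')$ has norm $O(E)$ on check layers $l\ge k$. On the $O(N_k)$ edges further in, its entries equal $\rho-1$. Since $E\le\sqrt{N_k}$ for large $h$,
\[
\|v-V_k(\phi')\|\le C_1\sqrt{N_k},
\]
where $C_1$ does not depend on $A$. Also $\phi'=\phi+O(A)$, so $\phi'$ is admissible.

\emph{Step 4: the next stage.} From now on compare the run with the trajectory from $V_k(\phi')$, up to its last admissible point. The distance stays at most $C_1\sqrt{N_k}$. If $A\ge C_1$, Step~1 keeps $x_o=1$ and keeps check layers $l\le k-2$ at $(\rho,\rho)$.

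At the last admissible point, $\psi_k=h/a-O(\eps_k)$. In each layer $l\ge k$, its multipliers differ from those of $V_{k-1}(0)$ by $O(\eps_ka^{k-l})$, and both states have replicas of size $O(b^{k-l})$. In layer $k-1$ the two states differ by $O(1)$, and further in they agree. Their squared distance is therefore at most
\[
CN_k\Big(1+\sum_{j=0}^{L-k}\big[\eps_k^2(b/a)^j+(a/b)^j\big]\Big)\le C_2^2N_k.
\]
The run enters stage $k-1$ provided that $A\ge(C_1+C_2)\sqrt{ab}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bsc}]
Take $\mu_0=1/h_0$. Since $(b/a)^L\asymp w^{(1-\alpha)/(1+\alpha)}$, it remains to show that the frozen run is the true run during the period covered by Lemma~\ref{lem:track}.

Only variables in layer $L+1$ are in question. Each of them meets a single check with nonzero state. Its true update is $0$ provided that $z-u\le h$ on that edge. At an admissible $V_k(\phi)$ this quantity equals $\psi_L$. Since $a\ge2$, we have $h-\psi_k\ge h/a$ and $h-\psi_l\ge(h-\psi_{l-1})/a$. Hence $h-\psi_L\ge h\,a^{k-L-1}$. The run deviates from $V_k(\phi)$ on this edge by at most $CA\sqrt{N_k/N_L}\le CA\,a^{k-L}$, which is smaller once $h_0$ is large. Induction on time completes the proof.
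\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined how the reliability of ADMM LP decoding depends on the number of iterations. On regular codes of large girth, with fixed parameters, $T$ iterations give a Euclidean decoding radius of order $T^\alpha$ and a high-SNR error exponent of order $T^{2\alpha}$. The limit comes from the solver, since the LP optimum is correct on the patterns that attain it.

Two consequences concern implementation. First, clipping helps. Clipping the costs to $[-1,1]$ ensures that $\|n\|_\infty\le2$ and does not increase $\|n\|$. By Theorem~\ref{thm:upper}, it raises the exponent on codes of large girth to $\Omega(T^{1+\alpha-\eps})$. By Theorem~\ref{thm:bsc}, the growth remains polynomial, at least for even $d_c$ and small $\mu$. Second, tuning $\mu$ to $T$ cannot give exponential growth. The state moves by at most $2$ per entry and iteration, so one wrong sample of order $\mu T$ survives $T$ iterations. By the proof of Lemma~\ref{lem:start}, decoding a nonzero codeword requires $\mu=O(T)$ even without noise. The radius is thus $O(T^2)$ for every penalty.

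Several questions remain. At fixed SNR we have proved only a lower bound, and it concerns the estimate and the replicas together. We expect $(\log N)^{1/(2\alpha)}$ to be the true order at high SNR. On the BSC our two exponents do not meet, and the lower bound does not cover large penalties or odd check degrees. It would also be interesting to know whether the nonconvex penalized decoder of~\cite{LD}, to which Lemma~\ref{lem:basic} does not apply, escapes the power law.

\end{document}
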